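\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bbm}

\newcommand{\hr}{{\mathcal H}}
\newcommand{\kr}{{\mathcal K}}
\newcommand{\dr}{{\mathcal D}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\cm}{{\mathcal M}}
\newcommand{\cf}{{\mathcal F}}
\newcommand{\ci}{{\mathcal I}}
\newcommand{\crr}{{\mathcal R}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\eins}{{\mathbbm 1}}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Continuity and Discontinuity of Capacities for Memoryless Quantum Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boche and N\"otzel asked whether there is a general method for proving that a capacity is continuous, one that needs no entropic formula. We study this question for finite-dimensional memoryless quantum networks, whose nodes may adapt their inputs to their earlier outputs.\\
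For nodes that share unlimited entanglement we give such a method. Every network channel simulates all nearby channels, use for use. The error per use is arbitrarily small, and the required rate of side communication vanishes with the distance. The main step removes rare heralded failures from an arbitrary noisy multi-party channel after they have happened. It follows that the entanglement-assisted capacity region is continuous at every channel in which all nodes can reach one another. For two nodes it is continuous at every channel.\\
Without shared entanglement, continuity fails already for two nodes. We construct a line segment of memoryless channels, with inputs from both sender and receiver, on which the quantum capacity jumps from zero to any prescribed fraction below one of its largest possible value, or higher. The jump is stable under small perturbations. The message transmission capacity jumps as well, at a point where it is positive.
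\end{abstract}

\section{Introduction}
The parameters of a communication system are never known exactly. A capacity is therefore a useful figure only if it changes little when the system changes little. Boche and N\"otzel \cite{bn} showed that this can fail: the deterministic message transmission capacity of an arbitrarily varying quantum channel is discontinuous, and shared randomness restores continuity. They observed that the available continuity proofs start from an entropic formula, and they left open whether there is a general method.\\
One half of continuity does have a general proof. A good code of fixed length still works on all nearby channels, so capacities of memoryless channels are lower semicontinuous \cite{keyl-werner}. The other half is the difficult one. A channel close to $\cn$ may have good codes that are so long that they fail completely on $\cn$.
\\\\
We examine the question in a setting where no capacity formula is known. Several parties, called nodes, are attached to one device. In each time step every node feeds a quantum system into the device and gets a quantum system back. The device has no memory and there is no jammer. The nodes do have memory, and what they feed in may depend on what they got back earlier. With two nodes this is the quantum version \cite{bhls,cll} of Shannon's two-way channel \cite{shannon}. With more nodes it includes relay channels and multiple-access channels with feedback.\\
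Leung and Smith \cite{leung-smith} gave two arguments for continuity. The first exchanges one channel use at a time and bounds the change of the output entropy. It does not apply here, because exchanging one use changes all later inputs. The second, which goes back to Vidal \cite{vidal}, writes a nearby channel as a mixture of $\cn$ and a rarely used second channel. It needs $\cn$ to be an interior point of the set of channels. This excludes every channel whose Choi operator is singular, and with it most idealized models of noise.
\\\\
Our first result is a method that works at every channel, provided the nodes share entanglement. We show that $\cn$ can imitate any nearby channel $\cm$ at a small rate of side communication. The error per use can be made arbitrarily small \emph{without raising that rate}. Hence codes for $\cm$ of any length can be run on $\cn$. If every node can reach every other node through $\cn$, the side communication can be sent through $\cn$ itself, and the entanglement-assisted capacity region is continuous at $\cn$. For two nodes this condition is not needed.\\
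It is not hard to imitate $\cm$ up to a rare failure that is announced to everybody. But a failure may destroy an input that is entangled with the memories of all nodes and with the environments of earlier channel uses. Ordinary error correction does not help, since the noisy channel $\cm$ has to act on the unencoded inputs. We run many copies of the code and permute them coherently, under the control of a shared entangled state. Local operations can then exchange two runs \emph{together with their inaccessible environments}. A weak interaction built from such exchanges withdraws the data from the failed channel uses after these have taken place.
\\\\
Our second result is that no such theorem holds for all unassisted networks. We give a two-node channel whose quantum capacity jumps from zero to almost the logarithm of the output dimension. The mechanism resembles Ahlswede's dichotomy \cite{ahlswede}. Any positive rate suffices to build up a stock of entanglement, and this stock then sustains a large rate and renews itself. Two-extendibility \cite{kdww} takes the place of symmetrizability. Thus for memoryless two-way channels, shared entanglement has the stabilizing role that shared randomness has in \cite{bn}.\\
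We do not decide whether unassisted capacities are continuous when all nodes can reach one another. In particular, the point-to-point quantum capacity with classical feedback remains open at the boundary channels left out in \cite{leung-smith}. Entanglement-assisted networks of three or more nodes in which some node cannot reach another also remain open. That case is related to the edge removal problem \cite{kosut-kliewer}.
\\\\
Continuity bounds for unitary two-party gates are due to Harrow and Shor \cite{harrow-shor}. The closest recent work concerns states and point-to-point channels with free classical communication. Schmitt and Sutter \cite{schmitt-sutter} proved that distillable entanglement is continuous. In \cite{twoway,bosonic} the two-way assisted capacities were reduced to distillation from states, and \cite{twoway} draws consequences for continuity. In those settings a damaged copy of a state can be thrown away, which is not possible here. Other known discontinuities involve zero error (see \cite{bn}), infinite dimension \cite{leung-smith}, restricted encoders \cite{shaya}, or the maximal error criterion \cite{nel}. Our example uses none of these. The sources of the individual techniques are named where we use them.

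\section{Notation}
All Hilbert spaces are complex and finite-dimensional. We write $\mathcal C(\hr,\kr)$ for the set of quantum channels from $\hr$ to $\kr$ and equip it with the diamond norm $\|\cdot\|_\lozenge$. States are compared in trace norm. Identity maps are suppressed, and a unit vector and its density operator share a symbol. The maximally mixed state on $\cc^k$ is $\pi_k$, and the maximally entangled state on $\cc^k\otimes\cc^k$ is $\Phi_k$.\\
Logarithms are to base two. We use $h$ for the binary entropy, $S$ for the von Neumann entropy, $I(\cdot\,;\cdot)$ for the mutual information and $I_c(\rho,\cn)$ for the coherent information.\\
Throughout, $V=\{1,\ldots,\nu\}$ is the set of nodes, and node $1$ is also called the \emph{hub}. A \emph{product unitary} has the form $\bigotimes_{v\in V}W_v$, where the unitary $W_v$ acts on systems held by $v$. A \emph{shared register} has basis vectors $|\bar a\rangle:=|a\rangle^{\otimes\nu}$, with one factor at each node.

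\section{Definitions}
Node $v$ has an input space $\hr_v$ and an output space $\kr_v$, either of which may be $\cc$. Put $\hr:=\bigotimes_v\hr_v$ and $\kr:=\bigotimes_v\kr_v$.
\begin{definition}[Networks]
A network channel is an element $\cn$ of $\mathcal C(\hr,\kr)$. Node $u$ \emph{signals} to node $v$ if there are two product input states that differ only at $u$ and lead to different output marginals on $\kr_v$. We call $\cn$ \emph{connected} if this relation defines a strongly connected directed graph on $V$.
\end{definition}
\begin{definition}[Protocols]
An $(l,c)$-protocol for $\cn$ starts from an arbitrary state shared by the nodes, independent of their data. It consists of a fixed finite sequence of steps. Each step is a local channel at one node, a use of $\cn$, or a noiseless transmission of qubits from one node to another. There are at most $l$ uses of $\cn$, and at most $c$ qubits are sent noiselessly. We call these qubits \emph{side communication}. A classical bit counts as a qubit.
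\end{definition}
Fix a finite set of messages. Each message $i$ has a source node and a nonempty set of other nodes as destinations.
\begin{definition}[Entanglement-assisted capacity region]
A code of length $l$ is an $(l,0)$-protocol in which the sources are given independent uniform messages $w_i\in\{1,\ldots,K_i\}$ and the destinations produce estimates. Its error is the probability that some estimate is wrong. The region $\crr(\cn)$ consists of all nonnegative tuples $(R_i)_i$ such that, for every $\lambda>0$ and all large $l$, there is a code with error at most $\lambda$ and $\log K_i\geq l(R_i-\lambda)$ for all $i$.
\end{definition}
The region is closed. It is bounded because one channel use raises the information of node $v$ about a message by at most $2\log\dim\kr_v$. Continuity of $\crr$ refers to the Hausdorff distance.
\begin{definition}[Unassisted capacities]
Let $\nu=2$, and admit only $(l,0)$-protocols whose initial state is a product state. The largest rate of a message from node $1$ to node $2$ is $C(\cn)$. The quantum capacity $Q(\cn)$ is defined in the same way, with the following task: node $1$ is given one half of $\Phi_K$, node $2$ has to output it, and the error is one minus the fidelity with $\Phi_K$.
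\end{definition}
Just before a channel use, a run of a code is described by a state $\theta$ on $\dr\otimes\hr$, where $\dr=\dr_0\otimes\bigotimes_v\dr_v$. Here $\dr_v$ is the memory of node $v$, and $\dr_0$ is a reference system on which nobody can act.
\begin{definition}[Simulation]\label{def:sim}
A network channel $\cn$ \emph{$\delta$-simulates} $\cm$ if the following holds for all $\dr$, all states $\theta$ on $\dr\otimes\hr$ and all $\eta>0$. For some $L$ there is an $(L,\delta L)$-protocol for $\cn$ that maps $\theta^{\otimes L}$ to a state on $(\dr\otimes\kr)^{\otimes L}$ whose $L$ marginals are all within $\eta$ of $\cm(\theta)$.
\end{definition}
Note that $\delta$ depends neither on $\eta$ nor on the size of the memories. Independent repetition makes $L$ as large as we like. The marginals can be made equal by applying a shared random permutation to the runs and undoing it at the end. Conditions on marginals are used for states in \cite{gks,bosonic}.\\\\
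Besides the standard coding theorems we need three published results.
\begin{fact}[Hamiltonian simulation \cite{low-chuang,gslw}]\label{fact:qsp}
Let $G$ be Hermitian, $g>0$ and $0<\eta\leq1/2$. Let $U$ be a unitary on an index register and the system with $\langle+|U|+\rangle=G/g$, where $|+\rangle$ is a unit vector of the index register. There is a circuit that implements $e^{-iG}$ with diamond norm error at most $\eta$ and has the following form. It starts with the index register in $|+\rangle$ and with a constant number of work qubits. Apart from gates on the work qubits, it contains $O(g+\log(1/\eta))$ gates. Each of these is $U$ or $U^\ast$, possibly controlled by a work qubit, or a NOT on a work qubit controlled by $|+\rangle\langle+|$.
\end{fact}
\begin{fact}[Mean-field limit \cite{spohn}]\label{fact:mf}
Let $H$ be a Hermitian operator on $\mathfrak h\otimes\mathfrak h$ that commutes with the exchange of the factors. Let the unit vectors $\phi_t\in\mathfrak h$ solve
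\begin{align}\label{eq:hartree}
i\dot\phi_t=\tr_2\{H(\eins\otimes|\phi_t\rangle\langle\phi_t|)\}\,\phi_t.
\end{align}
For each $t$, the one-particle marginal of $\exp(-\frac{it}{m}\sum_{1\leq x<y\leq m}H_{xy})\,\phi_0^{\otimes m}$ converges to $\phi_t$ as $m\to\infty$.
\end{fact}
\begin{fact}[One-way capacity of a two-way channel \cite{cll}]\label{fact:cll}
For $\nu=2$, the entanglement-assisted capacity for a single message from node $1$ to node $2$ is
\begin{align}
C^E_{12}(\cn)=\sup_\rho\left[I(X;\kr_2\dr_2)_{\cn(\rho)}-I(X;\hr_2\dr_2)_\rho\right].
\end{align}
The supremum runs over all states of the inputs, arbitrary memories and a classical variable $X$.
\end{fact}

\section{Main Results}
For $\cm,\cf\in\mathcal C(\hr,\kr)$ let $\cm_{p,\cf}$ be the network channel that applies $\cm$ with probability $1-p$, applies $\cf$ with probability $p$, and tells every node which case occurred. We call the second case a \emph{failure}.
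\begin{theorem}[Removal of heralded failures]\label{thm:erasure}
There is a constant $c$, depending only on $\nu$ and on the dimensions of $\hr$ and $\kr$, such that for all $0<p\leq1/216$ and all $\cm,\cf\in\mathcal C(\hr,\kr)$ the channel $\cm_{p,\cf}$ $\delta$-simulates $\cm$ with
\begin{align}
\delta=c\,p^{1/3}\log(1/p).
\end{align}
\end{theorem}
\begin{remark}
The channel $\cf$ may erase all inputs. No symmetry of $\cm$ is assumed. The protocol uses shared entanglement freely, as Definition \ref{def:sim} allows.
\end{remark}
\begin{theorem}[Every channel simulates its neighbours]\label{thm:sim}
For every network channel $\cn$ and every $\delta>0$ there is an $\eps>0$ such that $\cn$ $\delta$-simulates every $\cm\in\mathcal C(\hr,\kr)$ with $\|\cm-\cn\|_\lozenge\leq\eps$.
\end{theorem}
This statement mentions no communication task. Applied to message transmission it gives the following.
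\begin{theorem}[Continuity with shared entanglement]\label{thm:cont}\
\begin{enumerate}
\item For any number of nodes and any set of messages, $\crr$ is continuous at every connected network channel.
\item For two nodes and one message in each direction, $\crr$ is continuous on all of $\mathcal C(\hr,\kr)$.
\end{enumerate}
\end{theorem}
\begin{remark}
If the Choi operator of $\cn$ is invertible, the mixing argument of \cite{vidal,leung-smith} can replace Theorem \ref{thm:sim}. Our contribution is the boundary of $\mathcal C(\hr,\kr)$, where the neighbours of $\cn$ need not contain $\cn$ as a convex component. Any network becomes connected when a cycle of classical links of arbitrarily small positive capacity is added.
\end{remark}
We turn to unassisted communication between two nodes. Fix integers $d,k\geq2$ and put
\begin{align}
\mu:=\frac{d}{d+1},\qquad R:=\frac{d-1}{d+1}\log k-\log d.
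\end{align}
Node $1$ inputs a system $a\cong\cc^d$, a payload $\cc^k$ and a qubit, and has no output. Node $2$ inputs a system $b\cong\cc^d$ and has the output space $\cc^{k+1}\otimes\cc^3$. Let $\mathcal T$ be the channel that measures $ab$ with the POVM $\{\mu\Phi_d,\eins-\mu\Phi_d\}$. On the first outcome it delivers the payload to node $2$, and on the second it delivers an erasure symbol. Let $\mathcal E_t$ deliver the qubit to node $2$ with probability $t$ and an erasure symbol otherwise. Define
\begin{align}
\cn_t:=\mathcal T\otimes\mathcal E_t,\qquad t\in[0,1].
\end{align}
\begin{theorem}[Discontinuity without shared entanglement]\label{thm:jump}
Suppose that $R>0$.
\begin{enumerate}
\item For $t\leq1/2$ we have $Q(\cn_t)=0$ and $t\leq C(\cn_t)\leq\frac12\log k+\log(6d)$.
\item For $t>1/2$ we have $C(\cn_t)\geq Q(\cn_t)\geq R$.
\item For every $R'\in(0,R)$ there is a ball around $\cn_{1/2}$ in $\mathcal C(\hr,\kr)$ on which $Q$ takes no value in $(0,R')$. Within this ball, both $\{Q=0\}$ and $\{Q\geq R'\}$ have nonempty interior.
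\end{enumerate}
\end{theorem}
\begin{remark}
The choice $d=2$, $k=16$ gives $R=1/3$. If first $d$ and then $k$ is chosen large, the ratio of $R$ to the general upper bound $\log\dim\kr_2$ is arbitrarily close to one. Then $C$ also jumps, by a factor of almost two or more. It does so at a point where it is positive, which cannot happen for the arbitrarily varying channels of \cite{bn}.
\end{remark}
\begin{remark}
By part 3, every path in the ball from one of the two open sets to the other contains a jump of size at least $R'$. A small perturbation of such a path cannot avoid the discontinuity.
\end{remark}

\section{Proofs}
The theorems are proved in the order in which they were stated.

\subsection{Weak interactions need little communication}
The proof of Theorem \ref{thm:erasure} applies a nonlocal Hamiltonian, and we need its cost to be linear in its strength. Related protocols appear in \cite{berry,ahs}. We cannot afford any logarithmic factor, and we avoid it by amortizing equality tests as in \cite{fknn}, with linear compression as in \cite{korner-marton}.
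\begin{lemma}\label{lem:ham}
There is a constant $c_1$, depending only on $\nu$, with the following property. Fix $g>0$, $0<\eta\leq1/2$ and an even $n$. To every Hermitian operator $G=\frac gn\sum_{a=1}^nW_a$ with product unitaries $W_a$ one can assign a channel $\mathcal U_G$ that is within $\eta$ of conjugation by $e^{-iG}$. For any such $G_1,\ldots,G_J$ that act on separate systems and are known to all nodes, $\bigotimes_j\mathcal U_{G_j}$ can be implemented with shared entanglement and at most
\begin{align}
c_1J\,(g+\log(1/\eta))
\end{align}
qubits of communication, up to a diamond norm error that tends to zero as $J\to\infty$. The shared state, the schedule of transmissions and the error bound do not depend on the $G_j$.
\end{lemma}
\begin{proof}
By adding pairs of terms $\pm\eins$, which at most doubles $g$, we may assume that $n=2^b$ and that $a$ ranges over $\mathbb F_2^b$. Let $\mathcal U_G$ be given by Fact \ref{fact:qsp} with $U=\sum_a|a\rangle\langle a|\otimes W_a$ and the uniform superposition $|+\rangle$. We keep the index in a shared register and the work qubits at the hub. Then $U$ is a product unitary. Its controlled version costs at most $2\nu$ qubits: the hub sends out coherent copies of the control, gets them back and uncomputes them.

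It remains to implement the NOT controlled by $|+\rangle\langle+|$ on all $J$ systems at once, with $O(\nu J)$ qubits and vanishing error. Let $f_v\in\mathbb F_2^b$ label the Hadamard basis of the share of node $v$. The vector $\sum_a(-1)^{a\cdot f}|\bar a\rangle$ is supported on labels with $\sum_vf_v=f$. So the hub has to find out, for each $j\leq J$, whether $f^{(j)}:=\sum_vf^{(j)}_v$ is zero.

We first give a classical protocol. Using shared randomness, the nodes multiply their $j$-th vectors by a uniformly random invertible matrix, independently for each $j$. Every nonzero $f^{(j)}$ becomes a uniformly random nonzero vector. Its first nonzero bit is bit $s$ with probability at most $2^{1-s}$. Let $y_s\in\mathbb F_2^J$ indicate those $j$ for which this happens. By Hoeffding's inequality, $y_s$ has weight at most $2^{2-s}J$ for all $s\leq b$, except with a probability $\beta_J$ that tends to zero uniformly in the inputs.

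The nodes determine $y_1,\ldots,y_b$ in turn. In round $s$ each node takes the $s$-th bits of its $J$ vectors and sets to zero those at the positions indicated by $y_1,\ldots,y_{s-1}$. These strings sum to $y_s$. Each node applies a fixed matrix $B_s$ and sends the result to the hub, which sends the sum $B_sy_s$ to everybody. For $s\leq4$ let $B_s$ be the identity. For $s\geq5$ choose $B_s$ with $\lceil Jh(2^{3-s})\rceil$ rows and with no nonzero vector of weight at most $2^{3-s}J$ in its kernel. A random matrix has this property with positive probability. Under the weight bound, $B_sy_s$ determines $y_s$. Since $\sum_{s\geq5}h(2^{3-s})<\infty$, the protocol uses $O(\nu J)$ bits when $J\geq b$. In the end, $f^{(j)}=0$ exactly if no $y_s$ indicates $j$.

Now run this protocol reversibly in the Hadamard basis, let the hub flip the work qubits accordingly, and run it backwards. The resulting unitary preserves the Hadamard labels, and for each value of the labels it is correct with probability at least $1-\beta_J$. On any unit vector its mean squared error is therefore at most $4\beta_J$, so the diamond norm error is at most $4\sqrt{\beta_J}$. The number of gates in the circuit does not depend on $J$, and the lemma follows.
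\end{proof}

\subsection{Withdrawing data from failed channel uses}
Permutations controlled by a shared entangled state were used for a different purpose by Harrow and Leung \cite{harrow-leung}. The argument below is also related to port-based teleportation \cite{ishizaka} and to the use of weak swaps in \cite{lmr}.
\begin{proof}[Proof of Theorem \ref{thm:erasure}]
Put
\begin{align}
\Delta:=\dim\hr,\qquad\gamma:=p^{1/3}\leq\tfrac16,\qquad r:=\lceil2/\gamma\rceil,\qquad u:=\lfloor1/(2p)\rfloor.
\end{align}
Then $\gamma u\geq3/\gamma-\gamma\geq r+1$. The nodes can always \emph{execute $\cm$ directly}: they send their inputs to the hub, which applies $\cm$ and returns the outputs. This costs a constant number $c_0$ of qubits.

\emph{Step 1: Reduction to inputs of full rank.} It suffices to treat pure states $\theta$ whose marginal $\sigma$ on $\hr$ satisfies
\begin{align}\label{eq:rank}
\sigma\geq(\gamma/\Delta)\eins.
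\end{align}
Indeed, given any state, the nodes toss a shared coin in each run, with probability $\gamma$ for heads. On heads they put their inputs aside in their memories and substitute maximally mixed states. The new state satisfies (\ref{eq:rank}). We count its purification and a record of the coin as parts of $\dr_0$. After simulating $\cm$ on the new state, the nodes read the record and execute $\cm$ directly on the inputs that were put aside. For many runs, a budget of $2\gamma c_0$ qubits per run is exceeded with vanishing probability.

We now describe the protocol on a \emph{group} of $L=um$ runs, where $m$ is large.

\emph{Step 2: Dummies.} Let $\psi$ be a purification of $\sigma$ by a system $Z\cong\cc^\Delta$ at the hub, and denote its marginal on $Z$ by $\sigma$ as well. Each run receives a copy of $\psi$, called the dummy, and a shared register in the state $\sqrt\gamma|\bar0\rangle+\sqrt{1-\gamma}|\bar1\rangle$, called the type. These are part of the initial entanglement. A run now contains two copies of $\hr$. One of them, $P$, will enter the channel, and the other, $P'$, stays with the nodes. By local swaps controlled on the type, the nodes prepare
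\begin{align}
\Theta:=\sqrt\gamma\,\Theta^0+\sqrt{1-\gamma}\,\Theta^1,
\end{align}
where
\begin{align}
\Theta^0:=|\bar0\rangle\otimes\theta_{\dr P'}\otimes\psi_{ZP},\qquad\Theta^1:=|\bar1\rangle\otimes\theta_{\dr P}\otimes\psi_{ZP'}.
\end{align}
Thus in type $0$ the true input stays with the nodes. Let $Y$ denote all systems of a run other than $P$, including $\dr_0$.

Both $\Theta^0$ and $\Theta^1$ purify the state $\sigma$ on $P$. Hence $\Theta^x=(E_x\otimes\eins_P)\psi$ with isometries $E_x:\cc^\Delta\to Y$, and the ranges of $E_0$ and $E_1$ are orthogonal. We identify the sum $Y_0$ of these ranges with $\cc^2\otimes\cc^\Delta$. Then
\begin{align}\label{eq:valid}
\cos\alpha\,\Theta^0+\sin\alpha\,\Theta^1=e_\alpha\otimes\psi,\qquad e_\alpha:=\cos\alpha|0\rangle+\sin\alpha|1\rangle.
\end{align}

\emph{Step 3: Making the reference systems exchangeable.} The nodes hold a shared register in the uniform superposition of all permutations $\tau$ of the $L$ runs. Controlled on its share, each node permutes all its systems of the $L$ runs by $\tau$. Write $\tau_0$ for the action of $\tau$ on the $L$ copies of $\dr_0$. Since $\Theta^{\otimes L}$ is invariant under permutations of entire runs, the resulting vector is $\ci\,\Theta^{\otimes L}$, where $\ci$ is the isometry
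\begin{align}
\ci\xi:=\frac1{\sqrt{L!}}\sum_\tau|\bar\tau\rangle\otimes\tau_0^{-1}\xi.
\end{align}
This isometry commutes with all operations on the systems of the runs that the nodes hold. For a transposition $s$ let $\Lambda_s$ be the product unitary with which each node maps $|\tau\rangle$ to $|s\tau\rangle$. Substituting $\tau'=s\tau$ gives
\begin{align}\label{eq:swap}
\Lambda_s\,\ci=\ci\,s_0.
\end{align}
From now on we write the state as $\ci\xi\ci^\ast$ and keep track of $\xi$, which starts as $\Theta^{\otimes L}$. By (\ref{eq:swap}), a product unitary acts on $\xi$ as the swap $T_{jk}$ of the whole systems $Y_j$ and $Y_k$. It consists of $\Lambda_{(jk)}$ and the local swaps of the remaining parts.

\emph{Step 4: Transmission.} Every $P_j$ is sent through $\cm_{p,\cf}$. The failures are independent of the state, and their expected number is at most $m/2$. With probability tending to one as $m\to\infty$ there are at most $m$ of them, and we assume this. By a fixed rule the nodes choose $m$ disjoint \emph{cells} of $r+1$ runs each. The runs of cell $x$ are labelled $(x,0),\ldots,(x,r)$, and the choice is such that every failed run is among the runs $(x,0)$. The cells contain at most $\gamma L$ runs.

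\emph{Step 5: The interaction.} Let $\Pi^0,\Pi^1$ project the hub's share of the type onto its two values. For runs $j\neq k$ put
\begin{align}
X_{jk}:=\Pi^1_j\otimes(\Pi^0\sigma_Z^{-1})_k,\qquad A_{jk}:=T_{jk}X_{jk},\qquad H_{jk}:=i(A_{jk}-A_{jk}^\ast).
\end{align}
The nodes apply $e^{-iG}$, where
\begin{align}\label{eq:G}
G:=\frac{t_\ast}{m}\sum_{x\neq y}\sum_{k=1}^rH_{(x,0),(y,k)}
\end{align}
and $t_\ast\leq2$ is chosen below. As $G$ acts only on the systems $Y$, we may compute its effect as if it were applied before the transmission.

We use Fact \ref{fact:mf} with the cells as particles and with the two-body operator $\sum_k(H_{(1,0),(2,k)}+H_{(2,0),(1,k)})$. Since $\sigma_Z^{-1}E_0=E_0\sigma^{-1}$, both $A_{jk}$ and its adjoint preserve $Y_0\otimes Y_0$. On that subspace
\begin{align}
A_{jk}=|0\rangle\langle1|_j\otimes|1\rangle\langle0|_k\otimes F(\eins\otimes\sigma^{-1}),
\end{align}
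where $F$ swaps the two copies of $\cc^\Delta$. The factor $\sigma^{-1}$ was inserted because
\begin{align}\label{eq:traces}
\tr_2\{F(\eins\otimes\sigma^{-1})(\eins\otimes\sigma)\}=\eins,\qquad\tr_1\{F(\eins\otimes\sigma^{-1})(\sigma\otimes\eins)\}=\eins.
\end{align}
Consider the cell vector $\phi=(e_\alpha\otimes\psi)\otimes(e_\beta\otimes\psi)^{\otimes r}$. By (\ref{eq:traces}), the mean field in (\ref{eq:hartree}) acts only on the factors $\cc^2$. With $O:=|1\rangle\langle0|-|0\rangle\langle1|$, it equals $-ir\sin\beta\cos\beta\,O$ on run $0$ and $i\sin\alpha\cos\alpha\,O$ on each of the other runs. Since $Oe_\alpha=\frac{d}{d\alpha}e_\alpha$, the vector $\phi$ solves (\ref{eq:hartree}) when
\begin{align}\label{eq:ode}
\dot\alpha=-r\sin\beta\cos\beta,\qquad\dot\beta=\sin\alpha\cos\alpha.
\end{align}
Initially $\alpha=\beta\in(0,\pi/2)$ and $\cos^2\beta=\gamma$. The quantity $\sin^2\alpha+r\sin^2\beta$ is conserved, so $\cos^2\beta\geq\gamma-1/r\geq\gamma/2$ at all times. While $\alpha>0$, the angle $\alpha$ decreases and $\beta$ increases, so that $\sin^2\beta\geq1/2$ and
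\begin{align}
\dot\alpha\leq-r\sqrt\gamma/2\leq-1.
\end{align}
Hence $\alpha$ reaches zero at some time $t_\ast\leq\pi/2$, which we use in (\ref{eq:G}).

By Fact \ref{fact:mf} and (\ref{eq:valid}), the marginals of $\xi$ are now as follows, up to an error that vanishes as $m\to\infty$. Each run $(x,0)$ is in the state $\cm(\Theta^0)$ or $\cf(\Theta^0)$. Every other run is in a state $\cm(\cos\beta\,\Theta^0+\sin\beta\,\Theta^1)$ for some $\beta$. In all cases the channel acts on $P$.

\emph{Step 6: Output.} The hub measures the types and announces the set of runs of type $0$. Outside the cells the types are independent and equal $0$ with probability $\gamma$. So the set has at most $3\gamma L$ elements with probability tending to one, and we provide communication only for this case. In a run of type $1$ the nodes keep their memories and the channel output. In a run of type $0$ they keep their memories and execute $\cm$ directly on $P'$. They discard the rest of the run. This maps each of the states listed at the end of Step 5 exactly to $\cm(\theta)$.

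Finally each node permutes its systems by $\tau^{-1}$ and discards its share of $\tau$. This turns $\ci\xi\ci^\ast$ into the average of $\xi$ over all permutations of entire runs. Every marginal therefore converges to $\cm(\theta)$ as $m\to\infty$.

\emph{Step 7: The cost.} The operator $X_{jk}$ is Hermitian, acts at the hub, and has norm at most $\Delta/\gamma$ by (\ref{eq:rank}). So $X_{jk}=\frac{\Delta}{2\gamma}(W+W^\ast)$ for a unitary $W$ at the hub. Replace $T_{jk}$ by the product unitary from Step 3. Then $G$ becomes a Hermitian sum of $4m(m-1)r$ product unitaries with equal weights, and the total weight satisfies $g\leq4mr\Delta/\gamma$.

Given $\eta\leq1/2$, choose $m\geq\log(1/\eta)$ so large that the errors above add up to at most $\eta$. Run $J$ groups in parallel and carry out Step 5 by Lemma \ref{lem:ham}. For large $J$ every marginal is within $3\eta$ of $\cm(\theta)$. Including Step 1, the side communication per channel use is at most
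\begin{align}
\frac{c_1}{u}\Big(\frac{4r\Delta}{\gamma}+1\Big)+\nu\Big(h(3\gamma)+\frac2L\Big)+5\gamma c_0.
\end{align}
Since $1/L\leq1/u=O(\gamma^3)$ and $r=O(1/\gamma)$, this is $O(\gamma\log(1/\gamma))$, independently of $\eta$, $\theta$, $\cm$ and $\cf$.
\end{proof}

\subsection{Simulation of nearby channels}
The next lemma applies a linear combination of unitaries \cite{childs-wiebe} to the Kraus operators of $\cn$. A heralded conversion of nearby states is used in \cite{schmitt-sutter}.
\begin{lemma}\label{lem:herald}
For every $\cn\in\mathcal C(\hr,\kr)$ and $p\in(0,1/2)$ there is an $\eps>0$ with the following property. If $\|\cm-\cn\|_\lozenge\leq\eps$, then for some channel $\cf$ there are $(L,\delta_1(p)L)$-protocols for $\cn$ that implement $\cm_{p,\cf}^{\otimes L}$ with a diamond norm error that tends to zero as $L\to\infty$. Here $\delta_1(p)$ depends only on $p$, $\nu$ and the dimensions, and $\delta_1(p)\to0$ as $p\to0$.
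\end{lemma}
\begin{proof}
Let $\mathcal L$ be the Hilbert space of linear maps from $\hr$ to $\kr$. A completely positive map with Kraus operators $K_i$ is determined by its Choi operator $\sum_i|K_i\rangle\langle K_i|$ on $\mathcal L$. Let $\Gamma_\cn$ and $\Gamma_\cm$ be these operators for $\cn$ and $\cm$. Let $\Pi$ project onto the support of $\Gamma_\cn$. Fix $x\in\mathcal L$ with $\langle x|\Gamma_\cn|x\rangle=1$ and an orthonormal basis $(x_b)_{b\geq1}$ of $\mathcal L$. With the inverse taken on the support, put
\begin{align}
Z_0:=\Gamma_\cm^{1/2}\Gamma_\cn^{-1/2}+\eins-\Pi,\qquad Z_b:=\Gamma_\cm^{1/2}(\eins-\Pi)|x_b\rangle\langle x|\quad(b\geq1).
\end{align}
Then
\begin{align}\label{eq:Z}
\sum_{b\geq0}Z_b\Gamma_\cn Z_b^\ast=\Gamma_\cm^{1/2}\Pi\Gamma_\cm^{1/2}+\Gamma_\cm^{1/2}(\eins-\Pi)\Gamma_\cm^{1/2}=\Gamma_\cm.
\end{align}
As $\cm\to\cn$ we have $Z_0\to\eins$ and $Z_b\to0$ for $b\geq1$.

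Let $(X_a,Y_a)$ run through all pairs of tensor products of local Weyl unitaries on $\hr$ and on $\kr$, with $a=0$ for the pair of identities. The maps $K\mapsto Y_aKX_a$ form a basis of the operators on $\mathcal L$. Write $Z_b(K)=\sum_az_{ba}Y_aKX_a$. Fix a strictly positive probability distribution $q$ with $q_0\geq1-p/2$, and define a matrix $B$ by
\begin{align}
B_{ba}:=\sqrt{(1-p)/q_a}\;z_{ba}.
\end{align}
As $\cm\to\cn$, the entry $B_{00}$ tends to $\sqrt{(1-p)/q_0}<1$ and all other entries tend to zero. Choose $\eps$ so that $\|B\|\leq1$.

The nodes start with a shared register in the state $\sum_a\sqrt{q_a}|\bar a\rangle$. Controlled on it they apply $X_a$, then use $\cn$, and then apply $Y_a$. They send their shares to the hub. The hub applies the instrument with Kraus operators $B$ and $(\eins-B^\ast B)^{1/2}$, discards the register and announces the outcome. If $K_i$ are Kraus operators of $\cn$, the first outcome has the Kraus operators
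\begin{align}
\sum_aB_{ba}\sqrt{q_a}\,Y_aK_iX_a=\sqrt{1-p}\,Z_b(K_i).
\end{align}
By (\ref{eq:Z}) they define the map $(1-p)\cm$. The whole procedure preserves the trace, so the second outcome defines $p\cf$ for some channel $\cf$.

For $L$ uses, restrict the initial state of the $L$ registers to $q$-typical sequences. With $H(q)$ the Shannon entropy of $q$, each node then sends at most $L(H(q)+p)$ qubits. The outcomes are independent, and announcing them takes $L(h(p)+p)$ bits per node. Both compressions have vanishing error, whatever the input. So $\delta_1(p)=\nu(H(q)+h(p)+2p)$ suffices, and it tends to zero with $p$.
\end{proof}
\begin{proof}[Proof of Theorem \ref{thm:sim}]
Choose $p\leq1/216$ with $cp^{1/3}\log(1/p)+\delta_1(p)\leq\delta$, and take $\eps$ from Lemma \ref{lem:herald}. The protocol of Theorem \ref{thm:erasure} makes all its uses of $\cm_{p,\cf}$ in parallel, and their number can be taken arbitrarily large. Implement them by Lemma \ref{lem:herald}.
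\end{proof}

\subsection{Continuity of the capacity region}
We first show that a small error in each run is enough for reliable communication.
\begin{lemma}\label{lem:outer}
Suppose that an $(l,c)$-protocol for $\cn$ transmits $J$ independent uniform message tuples of sizes $(K_i)_i$, and that each tuple is decoded with error at most $\lambda$. Put $b_i:=\max\{0,(1-\lambda)\log K_i-1\}$.
\begin{enumerate}
\item If $c=0$, then $(Jb_i/l)_i\in\crr(\cn)$.
\item If $\cn$ is connected, then $(Jb_i/(l+\kappa c))_i\in\crr(\cn)$, where $\kappa<\infty$ depends only on $\cn$.
\end{enumerate}
\end{lemma}
\begin{proof}
Independent repetitions of the protocol form a classical memoryless channel, with input alphabet $\{1,\ldots,K_i\}^J$ for message $i$. Let all inputs be uniform and independent. By Fano's inequality and the independence of the $J$ components, the mutual information between input $i$ and its estimate at any destination is at least $Jb_i$. Choose independent uniform random codebooks for the messages. Averaged over the other codebooks, each message sees a discrete memoryless channel to each of its destinations. Shannon's random coding theorem and the union bound give part 1.

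If $u$ signals to $v$, there is a classical channel of positive capacity from $u$ to $v$. By teleportation and forwarding, a connected channel therefore transmits $n$ qubits between any two nodes with $\kappa n$ uses and vanishing error. Run the repetitions of the protocol in parallel and carry out each of its finitely many transmissions in this way. This proves part 2.
\end{proof}
\begin{proof}[Proof of Theorem \ref{thm:cont}]
\emph{Lower semicontinuity.} Let $(R_i)_i\in\crr(\cn)$. Take a code for these rates with small error $\lambda$ and large length $l$. If $\|\cm-\cn\|_\lozenge\leq\lambda/l$, its error on $\cm$ is at most $2\lambda$. By part 1 of Lemma \ref{lem:outer}, $\crr(\cm)$ contains a tuple as close to $(R_i)_i$ as we wish. Since $\crr(\cn)$ is compact, the neighbourhood of $\cn$ can be chosen uniformly in $(R_i)_i$.

\emph{Upper semicontinuity.} Let $\cn$ be connected and $\delta>0$, and let $\cm$ be so close that $\cn$ $\delta$-simulates $\cm$. Take a code of length $l$ and error at most $\lambda$ for $\cm$. Let $\theta_t$ be its state after $t$ channel uses and the local operations that follow them, with a copy of the messages in $\dr_0$. We run many copies of the code, as in the stacked networks of \cite{kem}.

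We claim that for each $t\leq l$ and $\eta>0$ there are a number $J$ and a $(tJ,\delta tJ)$-protocol for $\cn$ that maps $\theta_0^{\otimes J}$ to a state whose $J$ marginals are equal and within $\eta$ of $\theta_t$. For $t=0$ this is trivial. Suppose that it holds for $t$, with common marginal $\theta'$. Let $L$ be given by Definition \ref{def:sim} for $\theta'$ and $\eta$. Execute the protocol $L$ times independently. For each $j\leq J$, the $j$-th runs of these executions are exactly in the state $\theta'^{\otimes L}$. Apply the simulation to them, separately for each $j$, and then apply the next local operations of the code. The $JL$ marginals are equal and within $2\eta$ of $\theta_{t+1}$. In total we have used the channel at most $(t+1)JL$ times and sent at most $\delta(t+1)JL$ qubits. Since $\eta$ was arbitrary, the claim follows.

For $t=l$ we get an $(lJ,\delta lJ)$-protocol in which each run has error at most $2\lambda$. Apply part 2 of Lemma \ref{lem:outer}, and let $l\to\infty$ and $\lambda\to0$. This gives
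\begin{align}
\crr(\cm)\subset(1+\kappa\delta)\,\crr(\cn).
\end{align}
As $\delta$ was arbitrary and $\crr(\cn)$ is bounded, part 1 is proved.

\emph{Two nodes.} By part 1 we may assume that $\cn$ is not connected, say that node $2$ does not signal to node $1$. Product states span all operators, so the marginal channel to $\kr_1$ factors through the partial trace over $\hr_2$. The state of node $1$ is then independent of everything node $2$ does, and $C^E_{21}(\cn)=0$. For every $\cm$ we have
\begin{align}\label{eq:box}
[0,C^E_{12}(\cm)]\times\{0\}\ \subset\ \crr(\cm)\ \subset\ [0,C^E_{12}(\cm)]\times[0,C^E_{21}(\cm)].
\end{align}
In Fact \ref{fact:cll} write $I(X;\kr_2\dr_2)=I(X;\dr_2)+S(\kr_2|\dr_2)-S(\kr_2|\dr_2X)$. The first term does not depend on the channel. The other two are continuous in the channel, uniformly in $\rho$ and in the sizes of $\dr_2$ and $X$, by the Alicki--Fannes inequality \cite{alicki-fannes}. So $C^E_{12}$ is continuous, and so is $C^E_{21}$. As $\cm\to\cn$, both outer sets in (\ref{eq:box}) converge to $\crr(\cn)$.
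\end{proof}

\subsection{Discontinuity of the unassisted capacities}
Let $\cn$ be any channel with the same input and output spaces as $\cn_t$. Feeding $\Phi_d$ into $ab$ and $|0\rangle$ into the qubit leaves an ordinary channel $\cn^\Phi$ from the payload to $\kr_2$. Put
\begin{align}
R(\cn):=I_c(\pi_k,\cn^\Phi)-\log d.
\end{align}
This is a continuous function of $\cn$. Up to a fixed state, $\cn_t^\Phi$ is an erasure channel with transmission probability $\mu$. Hence $R(\cn_t)=(2\mu-1)\log k-\log d=R$ for all $t$. The following dichotomy reuses entanglement in the manner of catalytic codes \cite{bdh}.
\begin{lemma}\label{lem:dichotomy}
Either $Q(\cn)=0$ or $Q(\cn)\geq R(\cn)$. The set $\{Q>0\}$ is open.
\end{lemma}
\begin{proof}
Let $Q(\cn)>0$ and $0<R'<R(\cn)$. For some integer $c'$ and large $n$, the nodes can establish $\Phi_d^{\otimes n}$ with $c'n$ channel uses and vanishing error. Spending these pairs turns the next $n$ uses into $(\cn^\Phi)^{\otimes n}$. By the quantum coding theorem \cite{devetak}, this block transmits one half of $\Phi_d^{\otimes n}\otimes\Phi_K$ with $K=\lceil2^{nR'}\rceil$ and vanishing error. The first factor supplies the pairs for the next block, and the second carries data. Errors add in trace norm, so for any fixed number $J$ of blocks the total error vanishes as $n\to\infty$. The rate is $JR'/(J+c')$. Let $J\to\infty$ and $R'\to R(\cn)$.

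If $Q(\cn)>0$, some code defines a channel from node $1$ to node $2$ with positive coherent information. This remains true when the code is run on any channel near $\cn$. The quantum coding theorem then gives a positive rate.
\end{proof}
\begin{proof}[Proof of Theorem \ref{thm:jump}]
Following \cite{kdww}, call $\cn$ \emph{two-extendible} if there is a channel $\tilde\cn$ with one copy of node $1$ and two copies of node $2$ that has the following property. Discarding the output of either copy gives the same map as discarding its input and applying $\cn$ to the remaining inputs. The two-extendible channels form a convex set.

For three systems $a,b,b'$ of dimension $n$, the product of the projections $\Phi_{ab}$ and $\Phi_{ab'}$ has norm $1/n$. Therefore
\begin{align}\label{eq:mono}
\Phi_{ab}+\Phi_{ab'}\leq(1+1/n)\eins.
\end{align}
Let $\cn$ be two-extendible. Run an unassisted code on $\tilde\cn$, with each copy of node $2$ following the instructions for node $2$. By induction over the channel uses, the joint state of the reference, node $1$ and either copy is the same as in the true execution. By (\ref{eq:mono}) the fidelity of the code with $\Phi_K$ is at most $\frac12(1+1/K)$. So $Q(\cn)=0$.

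\emph{Part 1.} By (\ref{eq:mono}) we have $\mu\Phi_{ab}+\mu\Phi_{ab'}\leq\eins$. Complete these two operators to a POVM, and deliver the payload to the first copy, to the second copy or to neither, according to the outcome. For $t\leq1/2$ deliver the qubit to the first copy with probability $t$, to the second with probability $t$, and otherwise to neither. Erasure symbols fill the remaining outputs. This extends $\cn_t$, and so $Q(\cn_t)=0$.

In the extension the two copies never both receive the payload. Hence, in any unassisted code, each use delivers it with probability at most $1/2$. The output of one use thus has entropy at most $1+\frac12\log k+\log3$. We may assume that node $2$ starts in a pure state and acts by isometries. Giving away $b$ raises the entropy of its systems by at most $\log d$, and receiving an output raises it by at most the entropy of that output. After $l$ uses its entropy is at most $l(\frac12\log k+\log(6d))$. The Holevo bound and Fano's inequality give the upper bound on $C(\cn_t)$. The channel $\mathcal E_t$ alone gives $C(\cn_t)\geq t$.

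\emph{Part 2.} For $t>1/2$ the channel $\mathcal E_t$ has quantum capacity $2t-1>0$ \cite{bds}. Lemma \ref{lem:dichotomy} gives $Q(\cn_t)\geq R$. Sending basis states through a quantum code shows $C\geq Q$.

\emph{Part 3.} Choose an open ball around $\cn_{1/2}$ on which $R(\cn)\geq R'$. By Lemma \ref{lem:dichotomy}, $Q$ has no value in $(0,R')$ there, and the part of the ball with $Q\geq R'$ is open. It is nonempty by part 2.

Let $\cn_\pi$ be the channel that always outputs the maximally mixed state. For every channel $\cn'$ the mixture $\frac12(\cn'+\cn_\pi)$ is two-extendible: choose one copy of node $2$ at random, serve it with $\cn'$, and give the other copy the maximally mixed state. So the two-extendible channels form a convex set with nonempty interior in $\mathcal C(\hr,\kr)$. This set contains $\cn_{1/2}$, and hence it has interior points in every ball around $\cn_{1/2}$. Since $Q$ vanishes on it, the proof is complete.
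\end{proof}

\end{document}
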